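# A Sharp Growth Threshold for Schematic Unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schematic unification problem asks whether all instances $U, U\Theta, U\Theta^2,\dots$, obtained by unfolding recursively defined indexed variables, are unifiable. Cerna proposed to decide this by waiting for the part of an instance that is still relevant to repeat. We determine how fast this part may grow before decidability is lost. Fix a finite signature of maximal arity $r\ge2$. Let $w_j$ be the size, with sharing, of the most general unifier of the $j$th instance, restricted to the variables that later unfoldings can touch. For arbitrary substitution schemata, if $\limsup_j w_j\ln\ln j/\ln j<1/(r-1)$, then $w_j$ is bounded and a loop check decides unifiability. The constant is optimal: with $\le$ in place of $<$, unifiability is undecidable. We also show that size cannot be replaced by Cerna's variable count. Unifiability is undecidable for $\infty$-stable primitive problems, which his algorithm was stated to decide, and that algorithm accepts a non-unifiable problem with two equations.

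## 1 Introduction

Take the following rule and equation from [3, Example 9]:

$$L_i\mapsto h(h(X_i,h(X_{i+1},X_i)),L_{i+1}),\qquad L_0\doteq h(Y_0,h(Y_1,Y_0)).$$

Unfolding the rule produces ever larger unification problems. After $j\geq 1$ unfoldings, however, only two of the variables present, $L_j$ and $X_j$, can be touched again. The pair of terms that the most general unifier assigns to them repeats with period two, up to renaming. A finite computation therefore shows that every instance is unifiable.

Cerna [3] develops this observation into an algorithm for uniform schematic unification. The algorithm maintains a *store* of relevant bindings. It is stated to be terminating, sound, and complete for *$\infty$-stable* problems, in which a certain count of the variables in the store does not grow. He conjectures that all uniform problems are $\infty$-stable and proposes extending the method to further schemata.

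We ask how far this approach can go: how much growth can any decision procedure tolerate? We measure the *residual* of the $j$th instance, which is the restriction of its most general unifier to the variables that can be touched again. Let $w_j$ be its size with shared subterms. For every finite signature of maximal arity $r\ge2$, the answer is

$$w_j\ \sim\ \frac1{r-1}\cdot\frac{\ln j}{\ln\ln j}.$$

If $w_j$ is eventually below this function with any smaller constant, then it is bounded, and a loop check decides unifiability (Theorems 1 and 2). This holds for all substitution schemata, including mutually recursive ones. With the constant $1/(r-1)$ itself, up to a factor $1+o(1)$, unifiability is $\Pi^0_1$-complete (Theorem 3). Thus no algorithm improves on the loop check even in the leading constant.

For the variable count of [3], no such threshold exists. Unifiability is $\Pi^0_1$-complete for primitive problems on which the count is constant from the first unfolding on (Theorem 4). These problems are $\infty$-stable, so the termination, soundness and completeness theorems of [3] cannot all hold. Example 3 shows that soundness fails.

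Section 2 fixes notation. Sections 3 and 4 introduce residuals and their properties, and Section 5 shows how to compute with them. Section 6 establishes the threshold, Section 7 treats $\infty$-stable problems, and Section 8 lists open questions.

### 1.1 Related work

The closest work is [3] and its predecessor [2], which gives sufficient conditions for unifiability in a special case. Leitsch and Lolic [11] prove undecidability for a different language of term schemata, which includes primitive recursive arithmetic.

Devienne, Lebègue and Routier [5] show that halting is undecidable for one clause $p(s)\leftarrow p(t)$ and a goal $p(g)$. Undecidability of *unrestricted* primitive schematic unification follows, and we do not claim it as new. In the notation of Section 2, take $B(L)=\langle s,L_1\rangle$, $B(R)=\langle t,R_1\rangle$ and $L_0\doteq\langle g,R_0\rangle$. Our concern is where undecidability begins. That one binary clause can simulate arbitrary programs is shown in [6], and Lemma 4 is a version of this with exact control of size.

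Stopping at a repetition up to renaming is a standard loop check in logic programming [1]. Deriving a gap by counting configurations goes back to Stearns, Hartmanis and Lewis [14]. Van Emde Boas [8] showed that a pointer machine can keep order $n\log n$ bits in $n$ nodes, and this idea motivates Section 5.2. Unification offers neither a test for pointer equality nor destructive updates, however, and we cannot afford to lose a constant factor. We use difference lists, and we encode truth values by the identification of variables, as in [7].

Section 7 uses the arithmetic coding of counters due to Minsky [12] and Conway [4]. The idea of making such a computation decrease and expressing it by stream equations is taken from Grabmayer et al. [10, Theorem 69]. What we add there is a realization by primitive schemata whose stores have only two classes of ordinary variables.

## 2 Preliminaries

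Fix a finite signature $\Sigma$ of maximal arity $r\ge2$ and a symbol $f$ of arity $r$. We write

$$\langle s,t\rangle=f(s,\dots,s,t),\qquad \langle t_1,\dots,t_n\rangle=\langle t_1,\langle t_2,\dots,t_n\rangle\rangle,\qquad\langle t\rangle=t.$$

Substitutions are written in postfix form, and mgu stands for most general unifier.

We follow the setting of [3]. A variable $X_i$ consists of a symbol $X$ and an index $i\in\mathbb N$, and $sh_d(t)$ adds $d$ to every index in $t$. The letters $u,v,x,y,z$ denote variables whose indices do not matter. Subscripts on these letters only serve to distinguish them.

A *substitution schema* $\Theta$ assigns a term $B(X)$ to each symbol in a finite set $dom(\Theta)$. Variables with these symbols are *schematic*, and all others are *ordinary*. The schema acts by $X_i\Theta=sh_i(B(X))$ on schematic variables and fixes ordinary ones. In every schema that we construct, $X_1$ is the only schematic variable of $B(X)$. Such schemata are *primitive*, and hence *uniform*, in the sense of [3, Definition 2].

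A *problem* consists of a finite set $U$ of equations and a schema $\Theta$. Its $j$th *instance* is the first-order unification problem $U^j=U\Theta^j$, in which all variables are unknowns. The problem is *unifiable* if every instance is, which is a $\Pi^0_1$ condition. A substitution $\gamma$ unifies $U^{j+1}$ iff $\Theta\gamma$ unifies $U^j$. Hence, once an instance fails, so do all later ones.

We use the following classical facts.

- The Parikh image of a regular language is effectively semilinear [13].
- The subsets of $\mathbb N^k$ definable in Presburger arithmetic are, effectively, the semilinear ones [9]. For $k=1$ they are ultimately periodic.
- Halting of two-counter machines started with empty counters is $\Sigma^0_1$-complete [12].

Finally, let $\lambda(j)=\ln j/\ln\ln j$. This function is unbounded, and it is increasing for $j\ge16$.

## 3 Residuals

Residuals play the role of the stores of [3], but they do not depend on a particular unification procedure.

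**Definition 1 (Live Variables).** A variable of $U^j$ is *live at $j$* if it occurs in $z\Theta^k$ for some schematic variable $z$ of $U^j$ and some $k\ge0$. The tuple of these variables, ordered by symbol and then by index, is $\Lambda_j$. The $j$th *step* is the pair of tuples $\pi_j=(\Lambda_j\Theta,\Lambda_{j+1})$.

**Definition 2 (Residual).** If $U^j$ has an mgu $\mu_j$, its *residual* is $\rho_j=\Lambda_j\mu_j$. The *size* of a tuple of terms is its length plus the number of distinct subterms occurring in it. Let $w_j$ be the size of $\rho_j$, with $w_j=0$ if $U^j$ is not unifiable. The *growth rate* of the problem is

$$\kappa=\limsup_{j\to\infty}\ w_j/\lambda(j).$$

Residuals and steps are compared up to bijective renaming of variables. A renaming need not respect symbols or indices, and it acts on both components of a step at once.

**Example 1.** In the problem of the introduction, $\Lambda_j=(L_j,X_j)$ for $j\ge1$, and $\pi_1=\pi_2=\cdots$. We have

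$$\rho_1=\rho_3=\big(h(y,h(x,h(z,x))),\ z\big),\qquad\rho_2=\big(h(x,h(y,x)),\ z\big).$$

Thus $w_1=8$ and $w_2=7$.

The next lemma says that $\rho_j$ and $\pi_j$ determine $\rho_{j+1}$.

**Lemma 1.** *Let $U^j$ be unifiable, and rename $\rho_j$ apart from $\pi_j$. Then $U^{j+1}$ is unifiable iff $\rho_j\doteq\Lambda_j\Theta$ has an mgu $\nu$. In that case $\rho_{j+1}=\Lambda_{j+1}\nu$.*

*Proof.* Let $Sol_j=\{\Lambda_j\delta\mid\delta\text{ unifies }U^j\}$. This is the set of substitution instances of $\rho_j$. We claim that

$$Sol_{j+1}=\{\Lambda_{j+1}\gamma\mid\Lambda_j\Theta\gamma\in Sol_j\}.\tag{1}$$

If $\gamma$ unifies $U^{j+1}$, then $\Theta\gamma$ unifies $U^j$. This gives the inclusion from left to right.

Conversely, let $\Lambda_j\Theta\gamma=\Lambda_j\delta$, where $\delta$ unifies $U^j$. Let $W$ be the set of variables of $U^j$ that are not live at $j$. They are ordinary and do not occur in $\Lambda_j\Theta$. They do not occur in $\Lambda_{j+1}$ either, because every schematic variable of $U^{j+1}$ occurs in $z\Theta$ for some schematic $z$ of $U^j$. Let $\gamma'$ agree with $\delta$ on $W$ and with $\gamma$ elsewhere. Then $\Theta\gamma'$ agrees with $\delta$ on all variables of $U^j$. So $\gamma'$ unifies $U^{j+1}$, and $\Lambda_{j+1}\gamma'=\Lambda_{j+1}\gamma$. This proves (1).

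The right side of (1) is empty if $\nu$ does not exist. Otherwise it is the set of substitution instances of $\Lambda_{j+1}\nu$. Tuples with the same substitution instances are equal up to renaming. ∎

## 4 Properties of Residuals

A repeated residual is useful only if the subsequent steps repeat too. We show that they do unless there are many live variables. We then count the residuals of a given size.

### 4.1 Bounding the Live Variables

**Lemma 2.** *Every problem satisfies one of the following, and we can compute which.*

*(a) $\limsup_j|\Lambda_j|/j>0$.*

*(b) $|\Lambda_j|$ is bounded, and there are computable $j_0$ and $p\ge1$ with $\pi_{j+p}=\pi_j$ for all $j\ge j_0$.*

*Proof.* Form a weighted graph on the finitely many variable symbols of the problem. For $X\in dom(\Theta)$, add an edge $X\to Y$ of weight $e$ whenever $Y_e$ occurs in $B(X)$. Give every other symbol a loop of weight $0$. Then $Y_n$ occurs in $X_m\Theta^k$ iff some path from $X$ to $Y$ has $k$ edges and weight $n-m$. By Parikh's theorem, this relation on $(m,n,k)$ is effectively Presburger definable. Hence so is each set

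$$P_Y=\{(j,n)\mid Y_n\text{ is live at }j\}.$$

Write each $P_Y$ as a finite union of linear sets with nonzero periods. Every period has a positive first coordinate, since each $\Lambda_j$ is finite.

Suppose that one of these linear sets, with base point $(b,b')$, has non-collinear periods $(a,c)$ and $(a',c')$. For every $k$ it contains the $k+1$ distinct points

$$(b,b')+ia'(a,c)+(k-i)a(a',c'),\qquad0\le i\le k.$$

All have first coordinate $b+kaa'$, so (a) holds.

Otherwise each linear set has at most one point for each $j$. This gives a computable bound $K$ on $|\Lambda_j|$. Up to renaming, $\pi_j$ is determined by the sequences of symbols in $\Lambda_j$ and $\Lambda_{j+1}$, together with the information as to which variable occurrences in $\pi_j$ coincide. These data range over a computable finite set.

For $i\le K$, the statement "$Y_n$ is the $i$th entry of $\Lambda_j$" is Presburger definable. Every index in $\pi_j$ is the index of an entry of $\Lambda_j$ or $\Lambda_{j+1}$ plus a constant read off from $\Theta$. Hence each value of the data is taken on an effectively Presburger definable set of numbers $j$. A common threshold and period for these sets give (b). ∎

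### 4.2 Bounding the Number of Residuals

**Lemma 3.** *For every integer $w\ge1$, the number of tuples of size at most $w$, up to renaming, is at most*

$$N(w)=(|\Sigma|+3)^{rw}\,w^{(r-1)w}.$$

*Proof.* Let the tuple have length $K$ and $n$ distinct subterms, where $K+n\le w$. Traverse it depth first, from left to right. At the first visit to a subterm, record its head symbol, or $*$ for a variable, and descend. At a later visit, record $\#$ and do not descend. In that case also append to a separate list the number of the subterm in the order of first visits.

The word and the list determine the tuple up to renaming. There are at most $K+rn\le rw$ visits. Exactly $n$ are first visits, so the list has at most $K+(r-1)n\le(r-1)w$ entries, each in $\{1,\dots,w\}$. Pad the word with blanks and the list with ones. ∎

## 5 Computing with Residuals

By Lemma 3, a residual of size $w$ carries at most $(r-1+o(1))\,w\log_2w$ bits. We now show that a fixed schema can use this entire capacity as read-write memory.

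### 5.1 Programs

A *bit* is a term $\beta_b=\langle z_b,z_0,z_1\rangle$ with $b\in\{0,1\}$. Unifying it with $\langle v,t_0,t_1\rangle$ binds $v$ to $t_b$. Each bit written in a rule below has two variables of its own.

**Definition 3 (Program).** A *program* has labels $1,\dots,n$. A *configuration* is a pair $(q,d)$ of a label and a term. Each label $q$ carries one of two kinds of instruction.

- An *update* $l\to l'$ with successor $q'$, where $l'$ may contain variables not in $l$. The update is first renamed apart from $d$. If $l\doteq d$ has an mgu $\nu$, the program moves to $(q',l'\nu)$. Otherwise it *crashes*.
- A *test* with successors $q_0,q_1$. It is *legal* if $d=\langle\beta_b,d'\rangle$ and the variables of $\beta_b$ do not occur in $d'$. The program then moves to $(q_b,\langle y,d'\rangle)$, with $y$ fresh.

A run is *legal* if all its tests are.

We encode a label $q$ by $\tau_q=\langle z_q,z_1,\dots,z_n\rangle$. Each written occurrence again has variables of its own.

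**Lemma 4.** *For every program there is a primitive schema with domain $\{L\}$ that has the following property. Let the run from $(q,d)$ be legal. Let $U=\{L_0\doteq\langle\tau_q,d\rangle\}$, where the right side uses no variable symbol of $B(L)$. Then $U^j$ is unifiable iff the run makes $j$ moves without crashing. In that case $\rho_j$ is the single term $\langle\tau_{q'},d'\rangle$, where $(q',d')$ is the configuration reached.*

*Proof.* Associate terms $s_q,t_q$ with each label, using disjoint variables for different labels:

$$\begin{array}{lll}\text{update:}&s_q=l,&t_q=\langle\tau_{q'},l'\rangle,\\[2pt]\text{test:}&s_q=\langle\langle v,\tau_{q_0},\tau_{q_1}\rangle,x\rangle,\quad&t_q=\langle v,\langle y,x\rangle\rangle.\end{array}$$

With a new variable $u$, let

$$B(L)=\Big\langle\big\langle\langle u,L_1\rangle,\langle s_1,t_1\rangle,\dots,\langle s_n,t_n\rangle\big\rangle,\ u\Big\rangle.$$

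Here all variables other than $L_1$ are ordinary and have index $0$. An ordinary variable of $U^j$ either has a symbol absent from $B(L)$ or has index below $j$. Thus $\Lambda_j=(L_j)$, and every step is a renaming of $(B(L),L_1)$.

The claim holds for $j=0$. Suppose that $\rho_j=\langle\tau_q,d\rangle$ for some configuration $(q,d)$. By Lemma 1, we must unify this term with $B(L)$ and read off the value of $L_1$. Decomposition gives

$$z_q\doteq\langle u,L_1\rangle,\qquad z_i\doteq\langle s_i,t_i\rangle\quad(1\le i\le n),\qquad u\doteq d.$$

Eliminating $u$ and the $z_i$ leaves $s_q\doteq d$ and $L_1\doteq t_q$. For an update, this is precisely Definition 3. For a legal test with $d=\langle\beta_b,d'\rangle$, the first equation binds $v$ to $\tau_{q_b}$ and $x$ to $d'$, without instantiating $d'$. So $L_1$ receives the value $\langle\tau_{q_b},\langle y,d'\rangle\rangle$. ∎

From now on, $d$ is a tuple $\langle T,P,S,S',D,A\rangle$ of six *registers*. We specify an update by its action on the registers that it inspects or changes. Every other register is matched by a new variable and copied.

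The register $S$ holds a stack $\langle\beta_{b_1},\dots,\beta_{b_h},z\rangle$ of bits whose variables occur nowhere else. We push by $S\colon u\to\langle\beta_b,u\rangle$. We pop by the update

$$S\colon\langle x,u\rangle\to u,\qquad T\colon y\to x,$$

followed by a test, which is legal. The register $S'$ is treated in the same way.

With these two stacks, a program simulates a deterministic Turing machine with linear space overhead. We use a block code with end markers, so an empty stack is never popped. Between simulated steps, the program may perform further updates and tests. It can crash on purpose by applying $x\to\langle y,y\rangle$ and then $\langle z,\langle z,z\rangle\rangle\to z$ to the whole of $d$.

### 5.2 Tables

Stacks hold only a bounded number of bits per subterm. To do better, we store information in the pattern of equalities between variables.

**Definition 4 (Table).** A *$(k,m)$-table* has $k$ rows, each with $r-1$ entries from $\{1,\dots,m\}$. It is represented by

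$$D=\big\langle\langle y_1,\dots,y_m,z\rangle,\ z\big\rangle,\qquad A=\big\langle f(\bar y^1,f(\bar y^2,\dots f(\bar y^k,z')\dots)),\ z'\big\rangle.$$

Here $y_1,\dots,y_m,z,z'$ are distinct variables, and $\bar y^i$ lists $y_c$ for each entry $c$ of row $i$. We call $y_c$ the *name* of $c$.

Both registers are queues: instantiating the second component appends to the first. We use the updates below. In them, $\bar x$ is $x_1,\dots,x_{r-1}$, and $\bar x[a{:=}t]$ has $t$ in place of $x_a$. A pattern marked "kept" appears on both sides of the update.

| Update | Action |
|---|---|
| name | $D\colon\langle u,\langle y,v\rangle\rangle\to\langle u,v\rangle$ |
| turnD | $D\colon\langle\langle y,u\rangle,\langle y,v\rangle\rangle\to\langle u,v\rangle$ |
| row | $A\colon\langle u,f(y,\dots,y,v)\rangle\to\langle u,v\rangle$; $\ D\colon\langle\langle y,u'\rangle,v'\rangle$ kept |
| turnA | $A\colon\langle f(\bar x,u),f(\bar x,v)\rangle\to\langle u,v\rangle$ |
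| set$_a$ | $A\colon\langle f(\bar x,u),v\rangle\to\langle f(\bar x[a{:=}y],u),v\rangle$; $\ D\colon\langle\langle y,u'\rangle,v'\rangle$ kept |
| mark$_b$ | $D\colon\langle\langle\langle y,\beta_b\rangle,u\rangle,\langle y,v\rangle\rangle\to\langle u,v\rangle$ |
| peek$_a$ | $A\colon\langle f(\bar x[a{:=}\langle y,z\rangle],u),v\rangle$ kept; $\ P\colon z'\to z$ |
| strip | $A\colon\langle f(\langle x_1,z_1\rangle,\dots,\langle x_{r-1},z_{r-1}\rangle,u),f(\bar x,v)\rangle\to\langle u,v\rangle$ |
| fetch | $P\colon x\to z$; $\ T\colon y\to x$ |

The difficulty is reading an entry. Unifying two names would merge them rather than compare them. Instead, we attach a bit to every name at once.

**Example 2.** Let $r=2$. The $(3,2)$-table with entries $2,1,2$ has $A=\langle\langle y_2,y_1,y_2,z'\rangle,z'\rangle$. Executing mark$_0$ and then mark$_1$ binds $y_1$ to $\langle y_1',\beta_0\rangle$ and $y_2$ to $\langle y_2',\beta_1\rangle$. The first row now carries a bit saying that its entry is $2$. It shares this bit with the third row, so the extra size depends only on the number of names.

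A *table machine* is a deterministic Turing machine with a table, initially with $k=0$ and $m=1$. It has commands to increase $m$, to append a row of ones, to read or overwrite an entry, and to crash. Addresses and values are exchanged in binary through the tape.

**Lemma 5.** *Every table machine is simulated by a program whose runs are legal and make at least one move per machine step. During the simulation of a step that leaves a $(k,m)$-table and at most $h$ used tape cells, the term $d$ has at most*

$$k+O\big(m+h+\log(k+2)\big)$$

*distinct subterms. The implied constant depends only on the machine and on $\Sigma$.*

*Proof.* The program keeps $k$, $m$ and a fixed number of loop counters in binary on the simulated tape. It can therefore traverse either queue by counting, and the rows need no end markers.

The updates name and row append a fresh name and a row of ones. The updates turnD and turnA move the first element of a queue to its end. To write $c$ at position $a$ of row $i$, rotate $y_c$ and row $i$ to the fronts of their queues, execute set$_a$, and complete both rotations.

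To read that entry, rotate row $i$ to the front. For each $c\le m$, determine whether the entry equals $c$ as follows, and afterwards complete the rotation.

1. Execute $m$ marks, of which only the $c$th is mark$_1$. The $e$th mark binds $y_e$ to a pair of a fresh variable $y'_e$ and a fresh bit. It removes this pair from $D$ and appends $y'_e$. Afterwards $D$ lists $y'_1,\dots,y'_m$, and each occurrence of $y_e$ in $A$ has become the corresponding pair.
2. Execute peek$_a$. The register $P$ now holds a bit, which is $\beta_1$ iff the entry is $c$.
3. Execute strip $k$ times. Each execution moves one row to the end and replaces its pairs by their first components. The registers $D$ and $A$ now represent the same table as before step 1, with names $y'_e$.
4. Execute fetch and a test. The test is legal, because step 3 removed all bits from $A$ and fetch clears $P$.

Throughout, the queue in $A$ consists of at most $k$ row nodes and a final variable. The entries of the rows are names or the pairs from step 1, and together they have $O(m)$ distinct subterms. The register $D$ contributes $O(m)$ subterms. The stacks contribute $O(h+\log m+\log(k+2))$, and everything else contributes $O(1)$. ∎

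## 6 Unifiability of Slowly Growing Problems

The following loop check applies to problems over arbitrary substitution schemata.

**Algorithm 1.**

1. Determine which case of Lemma 2 holds. In case (b), compute $j_0$ and $p$.
2. For $j=0,1,2,\dots$:
   - If $U^j$ is not unifiable, **reject**. Otherwise compute $\rho_j$.
   - In case (b), **accept** if $\rho_i=\rho_j$ for some $i$ with $j_0\le i<j$ and $i\equiv j\pmod p$.

**Theorem 1 (Soundness).** *If Algorithm 1 halts, then its answer is correct and the sequence $(w_j)$ is bounded.*

*Proof.* If it rejects, an instance is not unifiable, and $w_j=0$ from that instance on. Suppose that it accepts with $\rho_i=\rho_j$. Then $\pi_{i+k}=\pi_{j+k}$ for all $k\geq0$. By Lemma 1 and induction on $k$, the instance $U^{j+k}$ is unifiable and $\rho_{j+k}=\rho_{i+k}$. So the problem is unifiable and has finitely many residuals up to renaming. ∎

**Theorem 2 (Termination).** *Algorithm 1 halts on every problem with $\kappa<1/(r-1)$.*

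*Proof.* We may assume that the problem is unifiable. Then $|\Lambda_j|\le w_j=o(j)$, so case (b) of Lemma 2 holds.

Choose $c$ with $\kappa<c<1/(r-1)$. For large $J$, the residuals $\rho_0,\dots,\rho_J$ all have size at most $w=\lfloor c\lambda(J)\rfloor$. Since $\ln w\le\ln\ln J$, the bound of Lemma 3 satisfies

$$\ln N(w)=(r-1)w\ln w+O(w)\le\big(c(r-1)+o(1)\big)\ln J.$$

Hence $N(w)=o(J)$. There are at least $(J-j_0)/p$ indices $j\in[j_0,J]$ with $j\equiv j_0\pmod p$. For large $J$, two of them have the same residual. ∎

**Corollary 1 (Gap).** *For every problem, either $(w_j)$ is bounded or $\kappa\ge1/(r-1)$.*

We now show that no algorithm can extend Theorem 2 to $\kappa\le1/(r-1)$. The size bound below is uniform. In particular, it also restricts the non-unifiable problems up to the instance at which they fail.

**Theorem 3 (Undecidability at the Threshold).** *There are a primitive schema with domain $\{L\}$, a computable sequence of terms $t_n$ without schematic variables, a constant $C$, and a function*

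$$g(j)=\frac{1+o(1)}{r-1}\cdot\frac{\ln j}{\ln\ln j}$$

*such that the problems $U_n=\{L_0\doteq t_n\}$ have the following properties.*

1. *For all $n$ and $j$, the problem $U_n$ satisfies $w_j\le Cn+g(j)$.*
2. *The set $\{n\mid U_n\text{ is unifiable}\}$ is $\Pi^0_1$-complete.*
3. *Every unifiable $U_n$ has $\kappa=1/(r-1)$.*

*No function symbol other than $f$ is used.*

*Proof.* Fix a Turing machine $\mathcal M$ whose halting set on unary inputs is $\Sigma^0_1$-complete. Let

$$m_k=\max_{1\le i\le k}\left\lceil\frac{i}{\lceil\log_2(i+1)\rceil}\right\rceil,\qquad E_k=m_k^{(r-1)k}.$$

The sequence $m_k$ is nondecreasing, has order $k/\log k$, and is computable in space $O(\log(k+2))$.

Consider the table machine that, on input $n$, runs through phases $k=1,2,\dots$. Phase $k$ consists of three parts.

- Extend the table to a $(k,m_k)$-table, all of whose entries are $1$.
- Treat the table as a counter with $(r-1)k$ digits in base $m_k$. Increment it until all entries are $1$ again, which takes $E_k$ increments.
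- Simulate the first $\lceil\log_2(k+1)\rceil$ steps of $\mathcal M$ on $n$, and crash if $\mathcal M$ halts within them.

Apply Lemmas 5 and 4 to this machine, and let $t_n$ encode the initial configuration on input $n$. The schema does not depend on $n$. The problem $U_n$ is unifiable iff the machine never crashes, that is, iff $\mathcal M$ does not halt on $n$. This proves property 2.

Up to the end of phase $k$, the machine uses $O(n+\log(k+2))$ tape cells. So there is a constant $C$ such that all residuals up to that point have size at most $Cn+G(k)$, where

$$G(k)=k+C\big(m_k+\log(k+2)\big)=(1+o(1))\,k.$$

Let $k(j)$ be the least $k\geq1$ with $E_k>j$. Phase $k(j)$ cannot be completed within $j$ moves. Hence property 1 holds with $g(j)=G(k(j))$.

It remains to estimate $g$. We have $\ln E_k=(1+o(1))(r-1)k\ln k$, and therefore

$$\lambda(E_k)=(1+o(1))(r-1)k.$$

For large $j$ we have $E_{k(j)-1}\le j<E_{k(j)}$. Since $\lambda$ is eventually increasing, $\lambda(j)=(1+o(1))(r-1)k(j)$. Thus $g$ has the stated form.

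Finally, if $U_n$ is unifiable, its tables grow without bound, and so do its residuals. Property 3 follows from property 1 and Corollary 1. ∎

The problem $U_n$ has bounded residuals iff it is not unifiable. The hypothesis of Theorem 2 is therefore semi-decidable, by running Algorithm 1, but not decidable.

## 7 Unifiability of $\infty$-Stable Problems

The measure used in [3] is a count of variables, taken after two simplifications. We recall its definition from [3, Table 1 and Definitions 8–17].

Let $U^j$ be unifiable. Close it under decomposition, orientation, and transitivity, where transitivity derives $s\doteq t$ from $x\doteq s$ and $x\doteq t$. Trivial equations are deleted, and equations between variables are kept in both directions. The result is a set of bindings. The *store* $S_j$ is the least subset that contains a binding $y\doteq t$ whenever one of the following holds.

- **(S1)** $y$ is schematic, and $t$ is not an ordinary variable.
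- **(S2)** $y$ is ordinary, and some $x\doteq s$ in $S_j$ has $y=x$, $t=x$, or $y$ occurring in $s$.
- **(S3)** $y$ is ordinary and occurs in $z\Theta^k$ for some schematic variable $z$ of $S_j$ and some $k\ge0$.

The unstored bindings with an ordinary left side are *irrelevant*. Let $I_j$ be the set of ordinary variables that occur in them but not in $S_j$.

The store is *normalized* by folding maximal subterms $X_d\Theta^k$ back to $X_d$, where $X\in dom(\Theta)$ and $d,k>0$. Each class of variables equated in the store is then replaced by one representative. Let $v_j$ be the number of variables that remain.

A number $s\ge1$ is computed from the indices and depths in the first unfolding. The problem is *$\infty$-stable* if, for every $j\ge s$ such that $U^j$ is unifiable,

$$\min_{0\le k\le s}\ \frac{v_j-|I_j|}{v_k-|I_k|}\ \le\ 1.$$

Our construction does not exploit the subtraction of $|I_j|$, since it produces no irrelevant bindings at all.

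**Theorem 4 (Undecidability under Stability).** *From a two-counter machine $\mathcal M$ one can compute a primitive problem, using only the function symbol $f$, with the following properties.*

1. *The problem is unifiable iff $\mathcal M$ does not halt from empty counters.*
2. *No unifiable instance has irrelevant bindings, and $v_j=v_1$ for every unifiable instance with $j\ge1$.*

*In particular, the problem is $\infty$-stable, and unifiability of $\infty$-stable primitive problems is $\Pi^0_1$-complete.*

*Proof.* Let $\mathcal M$ have distinct states $\mathsf{start}$ and $\mathsf{halt}$. Every state other than $\mathsf{halt}$ either increments a counter, or tests a counter and decrements it if it is positive. We may assume that $\mathcal M$ first checks that both counters are empty and loops forever if they are not.

*A decreasing simulation.* We associate the primes $2$ and $3$ with the counters. A number $n\ge1$ represents the counter values given by the exponents of these primes in $n$. The prime $7$ serves as a clock.

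Let $Q$ consist of the states of $\mathcal M$, a state $\mathsf{out}$, and auxiliary states $q^{(a)}$. There is one $q^{(a)}$ for each test state $q$ and each $1\le a<p$, where $p$ is the prime of the counter tested by $q$.

A *transition* is a tuple $(q,c,M,\delta,\varepsilon)$ with $q\in Q$ and $1\le c<M$. Here $\delta$ and $\varepsilon$ map residues modulo $M$ to $Q$ and $\{0,1\}$ respectively, and $\varepsilon(0)=0$. For each $n\ge1$, the transition defines an edge

$$(q,n)\to\big(\delta(e),\ \lfloor cn/M\rfloor+\varepsilon(e)\big),\qquad e=cn\bmod M.\tag{2}$$

Each state receives one transition, according to the following table. Unlisted residues have $(\delta,\varepsilon)=(\mathsf{out},0)$.

| State | $c$ | $M$ | $e\mapsto(\delta(e),\varepsilon(e))$ |
|---|---|---|---|
| $\mathsf{out}$ | $1$ | $2$ | none listed |
| $\mathsf{halt}$ | $1$ | $2$ | $0,1\mapsto(\mathsf{halt},0)$ |
| $q$: increment counter $p$, go to $q'$ | $p$ | $7$ | $0\mapsto(q',0)$ |
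| $q$: test counter $p$, go to $q'$ if zero and to $q''$ otherwise | $1$ | $7p$ | $0\mapsto(q'',0)$; $\ 7a\mapsto(q^{(a)},0)$ for $1\le a<p$ |
| $q^{(a)}$, for such a test state $q$ | $p$ | $7$ | $7-a\mapsto(q',1)$ |

Every edge decreases $n$. This is clear if $\varepsilon(e)=0$, and otherwise the target is $(pn+a)/7\le(3n+2)/7<n$. Thus the path from any pair ends in a unique sink with second component $0$. Call the pair *halting* if this sink is $(\mathsf{halt},0)$.

Consider a pair $(q,n)$, where $q\ne\mathsf{halt}$ is a state of $\mathcal M$ and $n\ge1$.

- If $q$ increments and $7\mid n$, the path goes to $(q',pn/7)$.
- If $q$ tests and $7p\mid n$, it goes to $(q'',n/(7p))$.
- If $q$ tests, $p\nmid n$ and $49\mid n$, write $n=7(pn'+a)$ with $1\le a<p$. The path goes through $(q^{(a)},n')$ to $(q',n/49)$.
- In all other cases, it enters $\mathsf{out}$ or stops at some $(q^{(a)},0)$, so the pair is not halting.

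The first three cases simulate one step of $\mathcal M$ and consume at most two factors $7$. One of them applies whenever $49\mid n$. Hence some pair $(\mathsf{start},n)$ with $n\ge1$ is halting iff $\mathcal M$ halts from empty counters.

We now add one *extra transition* for $\mathsf{start}$, with $c=1$, $M=2$ and no listed residues. The word "halting" continues to refer to the original edges. Let $K$ be the total number of transitions.

*The problem.* Take an ordinary symbol $X^q$ for each $q\in Q$. For each transition $(q,c,M,\delta,\varepsilon)$, take new schematic symbols $L,R$ and new ordinary symbols $F^1,\dots,F^{c-1}$. Define

$$B(L)=\langle F^1_1,\dots,F^{c-1}_1,\ X^q_1,\ L_1\rangle,$$

$$B(R)=\big\langle X^{\delta(1)}_{\varepsilon(1)},\dots,X^{\delta(M-1)}_{\varepsilon(M-1)},\ X^{\delta(0)}_1,\ R_1\big\rangle.$$

The set $U$ contains the equation $L_0\doteq R_0$ for each transition, together with

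$$X^q_0\doteq X^{\mathsf{out}}_0\quad(q\ne\mathsf{halt},\mathsf{out}),\qquad X^{\mathsf{halt}}_0\doteq\langle X^{\mathsf{out}}_0,X^{\mathsf{out}}_0\rangle.\tag{3}$$

The term $L_0\Theta^j$ is a list of $cj$ items with tail $L_j$. Its item number $cn$ is $X^q_n$. The term $R_0\Theta^j$ is a list of $Mj$ items with tail $R_j$. Its item number $i$ is $X^{\delta(e)}_{\lfloor i/M\rfloor+\varepsilon(e)}$, where $e=i\bmod M$. All indices are at most $j$.

Decomposing $U^j$ therefore gives (3) and the following equations:

- $X^q_n\doteq X^{q'}_{n'}$ for each edge $(q,n)\to(q',n')$ with $1\le n\le j$, including the extra edges;
- for each $F$-variable of $U^j$, exactly one equation joining it to an $X$-variable;
- for each transition, an equation binding $L_j$ to the list $R_0\Theta^j$ with its first $cj$ items removed.

*Proof of property 1.* Leave out the extra edges for a moment. The equations between variables then divide the ordinary variables into exactly two classes, those of $X^{\mathsf{halt}}_0$ and of $X^{\mathsf{out}}_0$. A variable $X^q_n$ is in the first class iff $(q,n)$ is halting. The extra edges join the two classes iff $(\mathsf{start},n)$ is halting for some $1\le n\le j$.

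If the classes are joined, (3) fails the occurs check. Otherwise $U^j$ is unifiable: map the class of $X^{\mathsf{out}}_0$ to a variable $x$, map the other class to $\langle x,x\rangle$, and solve for the variables $L_j$, each of which occurs once.

*Proof of property 2.* Let $U^j$ be unifiable, with $j\ge1$. Its closure consists of:

- the $K$ bindings of the variables $L_j$;
- all equations between distinct variables in the same class;
- the bindings $y\doteq\langle X^{\mathsf{out}}_0,X^{\mathsf{out}}_0\rangle$ for $y$ in the class of $X^{\mathsf{halt}}_0$.

Since $M>c$, each $L_j$ is bound to a list with at least one item, and (S1) stores this binding. For the transitions of $\mathsf{out}$ and $\mathsf{halt}$, the last items are $X^{\mathsf{out}}_j$ and $X^{\mathsf{halt}}_j$. By (S2), all bindings of these two variables are stored. Every other ordinary variable is then the right side of a stored binding, so its bindings are stored too. Nothing is irrelevant.

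Normalization turns the right side of each $L_j$ into a list of ordinary variables with tail $R_{\lceil cj/M\rceil}$. Choosing representatives leaves two ordinary variables. Thus $v_j=2K+2$.

For $j=0$, (S1) stores the equations between $L_0$ and $R_0$. Then (S3) stores the bindings of $X^{\mathsf{out}}_0$ and $X^{\mathsf{halt}}_0$, and (S2) stores the rest. So nothing is irrelevant, and $v_0>0$.

All denominators in the definition of stability are therefore positive, and the choice $k=1$ gives the ratio $1$. ∎

Theorems 6, 7 and 8 of [3] state termination, soundness, and completeness for $\infty$-stable problems. Together they would give a decision procedure, contradicting Theorem 4. In our construction, the residuals grow linearly, because they contain long words over two classes of variables. Normalization and the choice of representatives discard exactly these words.

A small example shows that this loss of information affects soundness.

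**Example 3.** Let $f$ be binary and let $a,b$ be distinct constants. Take

$$L_i\mapsto f(b,L_{i+1}),\qquad R_i\mapsto f(X_i,f(b,R_{i+1})),\qquad U=\{L_0\doteq R_0,\ X_4\doteq a\}.$$

The variable $X_4$ is the ninth item of the right list. So the instances up to $U^8$ are unifiable, while $U^9$ forces $a\doteq b$.

Here $s=4$. For $1\le j\le8$ we have $v_j=3$ and $|I_j|=\lceil j/2\rceil$, so the stability checks succeed. The irrelevant bindings all have the form $X_i\doteq b$ and contain no cycle. The normalized stores at instances $5$ and $7$ are

$$\{L_5\doteq f(b,R_3),\ X_4\doteq a\},\qquad\{L_7\doteq f(b,R_4),\ X_4\doteq a\}.$$

The map $L_7\mapsto L_5$, $R_4\mapsto R_3$ sends the second store onto the first. It preserves symbols and fixes the only shared variable, $X_4$. Neither store has a future relevant variable in the sense of [3, Definition 12], because the schematic variables of the unnormalized stores have indices $5$ and $7$.

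All conditions of *checkForMap* and *varDisjoint* in [3, Table 3] are thus met. Algorithm 3 of [3] reports success by instance $7$, although the problem is not unifiable. This refutes [3, Theorem 7].

## 8 Conclusion

Waiting for the relevant part of an instance to repeat, as proposed in [3], is a sound method when that part is taken to be the residual and the unfolding steps repeat as well. Over a finite signature of maximal arity $r\ge2$, the method succeeds whenever the growth rate is below $1/(r-1)$. No algorithm succeeds on all problems of growth rate at most $1/(r-1)$. The condition of $\infty$-stability does not ensure decidability, whatever the status of the conjecture that it always holds.

Two questions remain open here. Our bounds agree in the leading term, but we have not determined the second-order term of the threshold. Also, Theorem 4 uses several recursion symbols. We do not know whether its conclusion, a constant variable count with no irrelevant bindings, can be achieved with one.

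## References

1. R. N. Bol, K. R. Apt, J. W. Klop. An analysis of loop checking mechanisms for logic programs. *Theoretical Computer Science* 86, 1991.
2. D. M. Cerna. A special case of schematic syntactic unification. SYNASC 2021. arXiv:2201.10298.
3. D. M. Cerna. Schematic unification. arXiv:2306.09152.
4. J. H. Conway. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder, 1972.
5. P. Devienne, P. Lebègue, J.-C. Routier. Halting problem of one binary Horn clause is undecidable. STACS 1993.
6. P. Devienne, P. Lebègue, J.-C. Routier, J. Würtz. One binary Horn clause is enough. STACS 1994.
7. C. Dwork, P. C. Kanellakis, J. C. Mitchell. On the sequential nature of unification. *Journal of Logic Programming* 1, 1984.
8. P. van Emde Boas. Space measures for storage modification machines. *Information Processing Letters* 30, 1989.
9. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16, 1966.
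10. C. Grabmayer, J. Endrullis, D. Hendriks, J. W. Klop, L. S. Moss. Automatic sequences and zip-specifications. LICS 2012. arXiv:1201.3251.
11. A. Leitsch, A. Lolic. Herbrand's theorem in refutation schemata. arXiv:2402.13905.
12. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
13. R. J. Parikh. On context-free languages. *Journal of the ACM* 13, 1966.
14. R. E. Stearns, J. Hartmanis, P. M. Lewis II. Hierarchies of memory limited computations. *Symposium on Switching Circuit Theory and Logical Design*, 1965.
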